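# Level repulsion in proximal algorithms for matrix optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal splitting algorithms for spectral functions diagonalize one matrix per iteration. Fawzi and Goulbourne observed that a warm-started Jacobi method often needs a single sweep for this task, as it would if the eigenvalues were well separated. Yet the solutions of these problems typically have eigenvalues of high multiplicity.

We ask how close the eigenvalues can be in the matrix that is actually diagonalized at convergence, a combination $Y^*=X^*+tS^*$ of the primal and dual solutions. We show that they repel. For every convex problem over $n\times n$ symmetric matrices, after a Gaussian perturbation of size $\sigma$, two eigenvalues of $Y^*$ lie within $\delta$ with probability at most $2n^4\delta^2/\sigma^2$. No strong convexity, nondegeneracy or bound on the solution is assumed. We construct problems attaining this bound up to a constant whenever it is less than one, and prove matching bounds for clusters of every fixed size. The worst-case smallest gap is thus of order $\sigma/n^2$, whereas it is of order $\sigma/n$ when noise is added directly to a matrix. As a consequence, the Jacobi-based proximal gradient and Douglas–Rachford methods almost surely need at most one sweep in all but finitely many iterations.

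## 1 Introduction

Semidefinite programming, covariance selection and low-rank recovery all lead to convex problems

$$\min_X\ F(X)+G(X) \tag{1}$$

in which $F$ depends only on the eigenvalues or singular values of $X$. A splitting method with step size $t$ evaluates $\operatorname{prox}_{tF}(Y_k)$ at iteration $k$ by diagonalizing $Y_k$. Fawzi and Goulbourne [FG21] proposed to do this with Jacobi's method, started from the previous eigenvectors. They bounded the resulting error without reference to eigenvalue gaps, extending [GNR20], and reported about one sweep per iteration in their ADMM experiments.

Although the error does not depend on the gaps, the standard guarantee on the cost does. The region where a Jacobi sweep is known to square the error shrinks with the smallest gap [Wil62]. This looks discouraging, because optimization tends to make eigenvalues coalesce [Pat98], and regularizers such as the nuclear norm are chosen for that very purpose.

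However, $Y_k$ does not converge to the minimizer $X^*$. It converges to $Y^*=X^*+tS^*$, where $S^*\in\partial F(X^*)$ is a dual solution. This suggests a question that we have not found in the literature: *how well separated are the eigenvalues of $Y^*$?* Since $Y^*$ can be any matrix, we ask this for an arbitrary problem subject to a small random perturbation.

**Contributions** For a symmetric matrix $Y$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and for $2\le m\le n$, let

$$\operatorname{gap}_m(Y)=\min_i\,(\lambda_i-\lambda_{i+m-1}),\qquad r=\frac{m(m+1)}2-1 .$$

Our main result is that, for each fixed $m$, all large $n$ and all $\delta,\sigma>0$,

$$\sup_{F,G}\ \mathbb P\big[\operatorname{gap}_m(Y^*)\le\delta\big]\ \asymp\ \min\Big\{1,\ n\Big(\frac{n^{3/2}\delta}{\sigma}\Big)^{r}\Big\},$$

with constants depending only on $m$. The paper has three parts.

(i) The upper bound follows from a general inequality: the solution of a firmly nonexpansive equation with Gaussian right-hand side rarely projects onto a high-dimensional face of a narrow convex set. This inequality also covers singular values.

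(ii) The lower bound is attained by a smooth convex function. It shows that solving a convex problem can shrink the smallest gap of the noise by a factor of order $n$.

(iii) We deduce that on perturbed problems the Jacobi procedure of [FG21], with its original tolerances and any cyclic pivot order, eventually needs at most one sweep per iteration.

**Related work** When $F=0$ and $G(X)=\frac12\|X-A\|^2$, our $Y^*$ is $A+C$ with $C$ Gaussian, and much is known. Nguyen, Tao and Vu [NTV17] prove gap bounds for random matrices with nonzero mean. Aizenman et al. [APS+17] bound the probability of finding several eigenvalues in a fixed interval, uniformly in $A$. Mangoubi and Vishnoi [MV23, Lemma 2.3] show that the gaps of $A+C$ stochastically dominate those of $C$, the smallest of which has order $\sigma/n$ [FTW19]. These are the closest results to ours, and all of them use the additive form of the noise. In our setting $Y^*$ is a nonlinear and possibly discontinuous function of the noise, and Theorem 3 shows that the domination fails.

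In optimization, strict complementarity and related properties hold for almost every perturbation of a semidefinite program [AHO97] or of a semi-algebraic problem [DIL16]. We use the same kind of perturbation as [DIL16], but those results are qualitative. Quantitative smoothed analyses, such as [ST03] for linear programs and [BBJN18] for factorized semidefinite programs, control how near zero certain slacks or eigenvalues can be. Here we control the spacing of the whole spectrum, for arbitrary convex functions.

**Organization** Section 2 describes the algorithms and the perturbation model. Section 3 states the gap bounds and outlines the ideas behind them. Section 4 gives the consequence for Jacobi's method. All proofs are in the supplementary material.

## 2 Background

We equip the space $\mathbf S^n$ of symmetric matrices with the trace inner product. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Convex functions are proper and closed. A map $R$ on a Euclidean space is *firmly nonexpansive* if

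$$\langle R(y)-R(y'),y-y'\rangle\ge\|R(y)-R(y')\|^2\quad\text{for all }y,y'.$$

**Splitting methods** With $X_k=\operatorname{prox}_{tF}(Y_k)$, the proximal gradient method and the Douglas–Rachford method (a form of ADMM) are

$$Y_{k+1}=X_k-t\nabla G(X_k), \tag{2}$$

$$Y_{k+1}=Y_k+\operatorname{prox}_{tG}(2X_k-Y_k)-X_k. \tag{3}$$

Their fixed points are the matrices $Y^*=X^*+tS^*$ with $S^*\in\partial F(X^*)$ and $-S^*\in\partial G(X^*)$. We call these the *fixed points of the problem*.

**Random perturbations** A $\mathrm{GOE}(\sigma)$ matrix is a centered Gaussian vector in $\mathbf S^n$ with covariance $2\sigma^2I$, so its off-diagonal entries have variance $\sigma^2$. We replace $G$ by

$$\tilde G(X)=G(X-B)-t^{-1}\langle C,X\rangle \tag{4}$$

in one of two ways.

- **Smooth model**, for iteration (2): $\nabla G$ is $(1/t)$-Lipschitz, $B=0$, and $C$ is $\mathrm{GOE}(\sigma)$.
- **General model**, for iteration (3): $G$ is any convex function, and $B,C$ are independent $\mathrm{GOE}(\sigma)$ matrices.

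The shift $B$ is needed in the second model. Without it, taking $F=0$ and $G$ the indicator of $\{I\}$ gives $Y^*=I$ for every $C$.

**Gaussian width** Let $K$ be a nonempty compact convex subset of a $d$-dimensional Euclidean space. We write $\Pi_K$ for the projection onto $K$, and $w(K)=\mathbb E\max_{v\in K}\langle v,Z\rangle$ for its Gaussian width, where $Z$ is standard Gaussian. We will use the following bound on the Wills functional.

**Theorem 1** ([McM91], [Vit96]). $\displaystyle (2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,K)^2/2}\,dx\le e^{w(K)}.$

## 3 Eigenvalue gaps at the fixed point

### 3.1 Main results

Recall that $r=m(m+1)/2-1$.

**Theorem 2.** *Let $F,G$ be convex on $\mathbf S^n$ and let $2\le m\le n$. In either model, for every $\delta>0$,*

$$\mathbb P\big[\text{some fixed point }Y^*\text{ has }\operatorname{gap}_m(Y^*)\le\delta\big]\le n\Big(\frac{e\,n^{3/2}\delta}{r\sigma}\Big)^r .$$

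*For $m=2$ the right-hand side is at most $2n^4\delta^2/\sigma^2$.*

**Theorem 3.** *For each $m\ge2$ there are $c_m>0$ and $n_m$ with the following property. For all $n\ge n_m$ and $\delta,\sigma>0$ there is a convex $G$ on $\mathbf S^n$ with $1$-Lipschitz gradient such that, in the smooth model with $F=0$ and $t=1$, there is almost surely exactly one fixed point, and*

$$\mathbb P\big[\operatorname{gap}_m(Y^*)\le\delta\big]\ge c_m\min\Big\{1,\ n\Big(\frac{n^{3/2}\delta}{\sigma}\Big)^r\Big\}.$$

The upper bound has a counterpart for rectangular matrices.

**Theorem 4.** *Let $F,G$ be convex on $\mathbb R^{n\times n'}$, with $2\le m\le n\le n'$. Use either model, with noise matrices having independent $N(0,2\sigma^2)$ entries. The probability that some fixed point has $m$ singular values in an interval of length $\delta$ is at most*

$$n\Big(\frac{2e\,n\sqrt{n'}\,\delta}{r\sigma}\Big)^r .$$

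We add a few comments.

- The upper bounds do not depend on $F$ or $G$. They do not even require the perturbed problem to be solvable.
- They hold even when $X^*$ and $S^*$ both have multiple eigenvalues. For a semidefinite program, (4) perturbs the cost and the right-hand side but not the constraint matrices, and $-S^*$ is the dual slack matrix. Theorem 2 then separates the nonzero eigenvalues of $X^*$ from one another, and likewise those of $tS^*$.
- The exponent $r$ is the codimension of the set of matrices with an $m$-fold eigenvalue, and it is the exponent of the GOE itself. A convex problem can worsen the dependence on $n$, but never the order of repulsion.
- The function in Theorem 3 is artificial. We do not know the worst-case power of $n$ for semidefinite programs alone.

### 3.2 The ideas behind the bounds

**Upper bound** For $v\in K$, let $\nu_K(v)$ be the dimension of the subspace $\{z: v\pm\varepsilon z\in K\text{ for some }\varepsilon>0\}$. This is the dimension of the smallest face of $K$ containing $v$.

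**Theorem 5.** *Let $R$ be firmly nonexpansive, let $K$ be compact and convex, and let $W\sim N(0,\sigma^2I)$. For every integer $r\ge1$,*

$$\mathbb P\big[\exists y:\ R(y)=W,\ \nu_K(\Pi_K(y))\ge r\big]\le\Big(\frac{e\,w(K)}{r\sigma}\Big)^r .$$

Fixed points solve an equation of this form. Moreover, a cluster of $m$ eigenvalues forces the projection onto a suitable set of width at most $n^{3/2}\delta$ into a face of dimension at least $r$.

The proof of Theorem 5 changes variables from the noise to the solution, as is done for objective perturbation in differential privacy [CMS11]. The additional step is to compare $R$ with $R+s\Pi_K$, which inflates the volume of the bad set by a factor $(1+s)^r$.

**Lower bound** We take a large family of scores $u_a^TCu_a+c_a$ whose top $n/2$ values have typical spacing $n^{-3/2}$ when $\sigma=1$. The solution will be close to a weighted sum of the corresponding matrices $u_au_a^T$. When $r+1$ consecutive scores nearly tie, convexity leaves us free to choose $r$ of the weights, which is just enough to create an $m$-fold eigenvalue.

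## 4 Consequence for Jacobi-based proximal algorithms

Let $F$ be spectral, and let $\operatorname{off}(A)$ be the norm of the off-diagonal part of $A$. Following [FG21], iteration $k$ finds an orthogonal $U_k$ with $\operatorname{off}(U_k^TY_kU_k)\le\epsilon_k$ and treats it as an exact eigenvector matrix. By [FG21, Theorem 2], the resulting $X_k$ is within $\epsilon_k$ of $\operatorname{prox}_{tF}(Y_k)$. The search for $U_k$ starts from $U_{k-1}$, with initial error

$$\omega_k:=\operatorname{off}(U_{k-1}^TY_kU_{k-1})\le\epsilon_{k-1}+\|Y_k-Y_{k-1}\|. \tag{5}$$

A *sweep* annihilates each off-diagonal pair once, in any order, using rotation angles in $[-\pi/4,\pi/4]$.

**Corollary 6.** *Run (2) in the smooth model, or (3) in the general model, with tolerances $\epsilon_k$.*

*(i) Let $0<\gamma<1$ and $g=\sigma\sqrt{\gamma/2}\,/n^2$. With probability at least $1-\gamma$ the following holds for all $k$ and $s$. If $Y_k$ is within $g/4$ of a fixed point and $\omega_k\le g/(12n)$, then $s$ sweeps reduce the off-diagonal norm to at most*

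$$\frac g{6n}\Big(\frac{6n\,\omega_k}{g}\Big)^{2^s}.$$

*(ii) Suppose that $\epsilon_k\asymp k^{-a}$ with $a>1$, or that $\epsilon_k=\|Y_k\|/(1+k^2)$ as in [FG21]. Almost surely, if a fixed point exists, then $Y_k$ converges to it, and one sweep meets the tolerance for all sufficiently large $k$.*

**Implications** By (i), Jacobi's method converges quadratically in a region of radius of order $\sigma/n^3$, whatever the problem. Part (ii) gives an explanation for sweep counts like those in [FG21]. It is asymptotic, and it concerns the perturbed problem: we do not bound the iteration at which this regime begins.

# Supplementary material

## A Proof of the upper bounds

### A.1 Proof of Theorem 5

Replacing $R$ by $R(\sigma\,\cdot)/\sigma$ and $K$ by $K/\sigma$, we may assume $\sigma=1$. We may also assume that $K$ is not a point, so that $w(K)>0$.

Let $\mathcal A=\{y:\nu_K(\Pi_K(y))\ge r\}$. This is the union over $j\ge1$ of the closed sets on which $\Pi_K(y)$ is the center of an $r$-dimensional ball of radius $1/j$ contained in $K$. Hence $\mathcal A$ and $R(\mathcal A)$ are $\sigma$-compact, and so measurable. Fix $s>0$ and put $R_s=R+s\Pi_K$.

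• We first show that

$$|\det DR_s(y)|\ge(1+s)^r\,|\det DR(y)|\quad\text{for almost every }y\in\mathcal A. \tag{6}$$

By Rademacher's theorem we may assume that $J=DR(y)$ and $H=D\Pi_K(y)$ exist. Since $\Pi_K$ is the gradient of a convex function, $H$ is symmetric positive semidefinite.

Let $v=\Pi_K(y)$. If $v\pm\varepsilon z\in K$, then $\langle y-v,z\rangle=0$, so $y-v$ is normal to $K$ at $v+\varepsilon z$ as well. Thus $\Pi_K(y+\varepsilon z)=v+\varepsilon z$ for all small $\varepsilon$, and $Hz=z$. At least $r$ of the eigenvalues $h_1,\dots,h_d$ of $H$ therefore equal $1$.

If $J$ is singular, (6) is trivial. Otherwise $M=J^{-1}$ satisfies $\langle Mz,z\rangle\ge\|z\|^2$, by firm nonexpansiveness. Work in an orthonormal eigenbasis of $H$. Each principal submatrix $M_{II}$ satisfies the same inequality, so its eigenvalues have real part at least $1$, and $\det M_{II}\ge1$. Expanding in principal minors gives (6):

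$$\frac{\det(J+sH)}{\det J}=\det(\mathrm{Id}+sHM)=\sum_{I}\Big(\prod_{i\in I}sh_i\Big)\det M_{II}\ge\prod_i(1+sh_i)\ge(1+s)^r .$$

• Next, almost every point has at most one preimage under $R_s$. Indeed, $R_s$ is continuous and monotone, hence maximal monotone, so its fibers are convex. It is also Lipschitz, so almost every fiber is countable by the area formula.

• Finally, let $\varphi$ be the standard Gaussian density and let $\psi(x)=(2\pi)^{-d/2}e^{-\operatorname{dist}(x,sK)^2/2}$. Since $R_s(y)-R(y)\in sK$, we have $\varphi(R(y))\le\psi(R_s(y))$. The area formula, (6) and Theorem 1 give

$$\begin{aligned}\mathbb P[W\in R(\mathcal A)]&\le\int_{\mathcal A}\varphi(R(y))\,|\det DR(y)|\,dy\\&\le(1+s)^{-r}\int\psi(R_s(y))\,|\det DR_s(y)|\,dy\\&\le(1+s)^{-r}\int\psi\ \le\ s^{-r}e^{s\,w(K)} .\end{aligned}$$

Take $s=r/w(K)$. $\square$

### A.2 Proof of Theorems 2 and 4

**Lemma 1.** *The exact iteration for the perturbed problem can be written*

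$$Y_{k+1}=Y_k-\alpha\,(R(Y_k)-W), \tag{7}$$

*where $\alpha\in\{1,\sqrt2\}$, the map $R$ is firmly nonexpansive, and $W\sim N(0,\sigma^2I)$ is independent of $R$.*

*Proof.* Write $X=\operatorname{prox}_{tF}(Y)$. In the smooth model take

$$\alpha=\sqrt2,\qquad R(Y)=(Y-X+t\nabla G(X))/\sqrt2,\qquad W=C/\sqrt2 .$$

For two values of $Y$, let $x,a,b$ be the increments of $X$, $Y-X$ and $t\nabla G(X)$. Monotonicity of $\partial F$ gives $\langle a,x\rangle\ge0$, and cocoercivity of $\nabla G$ gives $\langle b,x\rangle\ge\|b\|^2$. Therefore

$$\langle a+b,a+x\rangle\ge\|a\|^2+\langle a,b\rangle+\|b\|^2\ge\tfrac34\|a+b\|^2 .$$

Since $3/4>1/\sqrt2$, the map $R$ is firmly nonexpansive.

In the general model take $\alpha=1$ and $W=(B+C)/2$, which is independent of $D=B-C$. We have $\operatorname{prox}_{t\tilde G}(Z)=B+\operatorname{prox}_{tG}(Z-D)$, so (7) holds with

$$R(Y)=\tfrac12\big[Y-(2\operatorname{prox}_{tG}-\mathrm{Id})(2X-Y-D)\big].$$

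Reflected proximal maps are nonexpansive. Thus $R$ is the average of the identity and a nonexpansive map, and is firmly nonexpansive. $\square$

The fixed points are therefore the solutions of $R(Y)=W$, and we may apply Theorem 5 conditionally on $R$.

*Proof of Theorem 2.* Fix $i\le n-m+1$ and let

$$K=\{V\in\mathbf S^n:\ 0\preceq V\preceq2\delta I,\ \operatorname{tr}V=(2i+m-2)\delta\}.$$

This set lies in the ball of radius $\delta\sqrt n$ around $\delta I$, so $w(K)\le\delta\sqrt n\sqrt{n(n+1)/2}\le n^{3/2}\delta$.

The matrix $\Pi_K(Y)$ has the same eigenvectors as $Y$, and eigenvalues $v_j=\min\{2\delta,\max\{0,\lambda_j-\tau\}\}$ for some $\tau\in\mathbb R$. Suppose that $\lambda_i-\lambda_{i+m-1}\le\delta$. Then also $v_i-v_{i+m-1}\le\delta$, and hence:

- if $v_i=2\delta$, then $\sum_jv_j\ge2i\delta+(m-1)\delta>(2i+m-2)\delta$;
- if $v_{i+m-1}=0$, then $\sum_jv_j\le2(i-1)\delta+(m-1)\delta<(2i+m-2)\delta$.

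Both are impossible, so $v_i,\dots,v_{i+m-1}\in(0,2\delta)$. We can therefore add to $\Pi_K(Y)$ any small traceless symmetric matrix supported on the span of these $m$ eigenvectors, without leaving $K$. This shows that $\nu_K(\Pi_K(Y))\ge r$. Apply Theorem 5 and sum over $i$. $\square$

*Proof of Theorem 4.* Lemma 1 is unchanged. Use

$$K=\{V:\ \|V\|_{\rm op}\le2\delta,\ \|V\|_*\le(2i+m-2)\delta\},$$

for which $w(K)\le2\delta\sqrt n\sqrt{nn'}$. The projection acts on singular values by the same formula, now with $\tau\ge0$. The first case above again gives $v_i<2\delta$.

If the nuclear norm constraint is slack, every small perturbation of the $m\times m$ block stays in $K$. If it is tight, the second case gives $v_{i+m-1}>0$. The block is then positive definite in the singular bases, and small traceless symmetric perturbations preserve its nuclear norm. In both situations $\nu_K\ge r$, and we conclude as before. $\square$

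## B Proof of Theorem 3

Rescaling $G$ to $\sigma^2G(\cdot/\sigma)$ reduces the problem to $\sigma=1$. In this section constants depend only on $m$, and $n$ is large in terms of $m$.

Put $p=r+1=m(m+1)/2$, $q=\lfloor n/(2p)\rfloor$ and $\ell=pq$. Split $\{1,\dots,\ell\}$ into consecutive blocks $J_1,\dots,J_q$ of size $p$. For a parameter $0<\theta\le1/3$, define weights $h_1\ge\dots\ge h_\ell>0$ by

$$(h_i)_{i\in J_b}=\theta^b\,(\tfrac32,1,\dots,1,\tfrac12).$$

For a subspace $\mathcal V$, let $N(\mathcal V)$ be the space of traceless symmetric matrices with range in $\mathcal V$. It has dimension $r$ when $\dim\mathcal V=m$.

### B.1 Creating a multiple eigenvalue

Given $u_1,\dots,u_\ell\in\mathbb R^n$ and a block $J_b$, define $\mathcal D(Z)\in\mathbb R^p$ by subtracting from the vector $(u_i^TZu_i)_{i\in J_b}$ the mean of its entries. Let $\kappa>0$ be a constant, to be fixed in Lemma 2.

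**Definition 1.** Block $b$ is *good* if there is $\zeta\in\mathbb R^{J_b}$, with $\sum_i\zeta_i=0$ and $\|\zeta\|_1\le1/2$, such that

$$A=\sum_{i\notin J_b}h_iu_iu_i^T+\theta^b\sum_{i\in J_b}(1+\zeta_i)u_iu_i^T \tag{8}$$

has an eigenvalue of multiplicity exactly $m$ whose eigenspace $\mathcal V$ satisfies

$$\|\mathcal D(S)\|\ge\kappa\|S\|\quad\text{for all }S\in N(\mathcal V). \tag{9}$$

**Lemma 2.** *There are $\kappa,c_0>0$ with the following property. Let $u_1,\dots,u_\ell$ be independent $N(0,\Sigma)$ vectors, where $\frac2{3n}I\preceq\Sigma\preceq\frac2nI$. For each $b$, with probability at least $c_0$, block $b$ is good for all sufficiently small $\theta$.*

*Proof.* • *A model matrix.* The matrices in $\mathbf S^p$ with an $m$-dimensional kernel form a smooth manifold $\mathcal M$ of codimension $m(m+1)/2=p$. Its normal space at $H$ consists of the symmetric matrices with range in $\ker H$. Call $H\in\mathcal M$ *regular* if no nonzero matrix in this normal space has zero diagonal. Equivalently, the diagonal matrices are complementary to the tangent space. (This transversality condition is classical in factor analysis; see [Sha82].)

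Let $V\in\mathbb R^{p\times m}$ have rows $(e_i+e_j)^T$, $1\le i\le j\le m$, and let $H_0$ be the orthogonal projector with kernel $\operatorname{range}V$. If $M\in\mathbf S^m$ and $VMV^T$ has zero diagonal, then $(e_i+e_j)^TM(e_i+e_j)=0$ for all $i\le j$, so $M=0$. Thus $H_0$ is regular, and for some $\kappa_0>0$,

$$\|\operatorname{diag}S'\|\ge\kappa_0\|S'\|\quad\text{for all }S'\in N(\ker H_0). \tag{10}$$

By the implicit function theorem, each matrix in a small open neighborhood $\mathcal O$ of $H_0$ becomes regular after subtracting a small diagonal matrix. By shrinking $\mathcal O$, we can make the resulting kernel as close to $\ker H_0$ as we wish.

• *The limit $\theta=0$.* Condition on the vectors in the blocks before $J_b$. For $i\in J_b$, let $\tilde u_i$ be the projection of $u_i$ onto their orthogonal complement. Let $\tilde U$ have columns $\tilde u_i$, and put $Q=\tilde U^T\tilde U$.

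The common covariance of the $\tilde u_i$ has at least $n/2$ nonzero eigenvalues $s_j$, all in $[\frac2{3n},\frac2n]$. Put $\rho=\sum s_j\in[\frac13,2]$ and $\tau=(\sum s_j^2)^{1/2}\asymp n^{-1/2}$. For independent standard Gaussian vectors $g_j\in\mathbb R^p$,

$$\frac{Q-\rho I}{\tau}\ \overset{d}{=}\ \sum_j\frac{s_j}\tau\,(g_jg_j^T-I).$$

Since $\max_js_j/\tau=O(n^{-1/2})$, Lindeberg's theorem shows that this converges in law to a nondegenerate Gaussian on $\mathbf S^p$, along every admissible sequence of choices of the $s_j$. So it lies in $\mathcal O$ with probability at least some $c_0>0$.

On this event there is a vector $y^0=\rho\mathbf 1+O(n^{-1/2})$ such that $Q-\operatorname{diag}y^0$ is regular, with kernel $\mathcal K$ close to $\ker H_0$. Let $\mathcal V_0=\tilde U\mathcal K$, and write $\tilde U=EQ^{1/2}$ with $E^TE=I$. Every $S\in N(\mathcal V_0)$ has the form $ES'E^T$ with $S'\in N(Q^{1/2}\mathcal K)$, and

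$$u_i^TSu_i=\tilde u_i^TS\tilde u_i=(Q^{1/2}S'Q^{1/2})_{ii}\qquad(i\in J_b).$$

If $Q=\rho I$ and $\mathcal K=\ker H_0$, these numbers sum to zero, and (10) gives $\|\mathcal D(S)\|\ge\kappa_0\|S\|/3$. In fact $Q=\rho I+O(n^{-1/2})$. By continuity in the fixed dimension $p$, for $\mathcal O$ small and $n$ large,

$$\|\mathcal D(S)\|\ge\kappa_0\|S\|/6\quad\text{on }N(\mathcal V_0). \tag{11}$$

• *Small positive $\theta$.* Fix linearly independent vectors $u_1,\dots,u_\ell$ in this event; independence holds almost surely. For $y$ near $y^0$, let $\mu$ be the harmonic mean of its entries, and put

$$1+\zeta_i=\mu/y_i,\qquad\lambda=\theta^b\mu .$$

Then $\sum\zeta_i=0$. Also $\|\zeta\|_1<1/2$ near $y^0$, since $y^0=\rho\mathbf 1+O(n^{-1/2})$.

Let $U=[u_1\cdots u_\ell]$ and $\Gamma=U^TU$. The $\lambda$-eigenspace of (8) consists of the vectors $Uz$ such that

$$\begin{cases}(\Gamma z)_i=(\lambda/h_i)\,z_i&\text{for $i$ before }J_b,\\(\Gamma z)_i=y_iz_i&\text{for }i\in J_b,\\(h_i/\lambda)\,(\Gamma z)_i=z_i&\text{for $i$ after }J_b.\end{cases}$$

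The ratios in the first and third lines extend smoothly to $\theta=0$, where they vanish. At $\theta=0$ these two lines determine $z$ uniquely from $z_{J_b}$, and give $Uz=\tilde Uz_{J_b}$. They therefore determine $z$ smoothly for $\theta$ near $0$.

The middle line then becomes $(Q_\theta(y)-\operatorname{diag}y)z_{J_b}=0$. Here $Q_\theta(y)$ is smooth in $(\theta,y)$ and satisfies $Q_0(y)=Q$. It is symmetric, because for $\theta\ne0$ it arises from a Schur complement of a symmetric matrix.

Since $Q-\operatorname{diag}y^0$ is regular, the implicit function theorem gives $y(\theta)\to y^0$ with $Q_\theta(y(\theta))-\operatorname{diag}y(\theta)\in\mathcal M$. The corresponding eigenspace of (8) has dimension exactly $m$ and tends to $\mathcal V_0$. By (11), it satisfies (9) with $\kappa=\kappa_0/7$ for all small $\theta$. $\square$

### B.2 Producing near-ties

A point $a=(u_a,c_a)\in\mathbb R^n\times\mathbb R$ has *score* $x_a(Z)=u_a^TZu_a+c_a$. For an ordered $\ell$-tuple of points, the *spread* of block $b$ is the largest minus the smallest score in the positions $J_b$.

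**Lemma 3.** *For every $\eta>0$ there are $\theta\in(0,1/3]$ and a finite set $\mathcal P$ of points with the following property. If $C$ is $\mathrm{GOE}(1)$, then with probability at least*

$$c_1\min\{1,\ n(n^{3/2}\eta)^r\},$$

*the $\ell$ points of $\mathcal P$ with highest score at $C$, listed in decreasing order, have a good block of spread less than $\eta$. Here $c_1>0$ depends only on $m$.*

*Proof.* Let $\beta=\sqrt n/12$. Independently of $C$, draw a Poisson process with intensity $N(0,I/n)(du)\,e^{-\beta c}dc$. We use the stability of this process under random shifts, familiar from the random energy model [Rue87].

Condition on $C$, and suppose that $\|C\|_{\rm op}\le3\sqrt n$. This event, which we call $\Omega$, has probability at least $1/2$. The pairs $(u_a,x_a(C))$ form a Poisson process with intensity

$$e^{\beta u^TCu}\,N(0,I/n)(du)\,e^{-\beta x}dx\ \propto\ N(0,\Sigma)(du)\,e^{-\beta x}dx,\qquad\Sigma=(nI-2\beta C)^{-1}.$$

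Since $2\beta\|C\|_{\rm op}\le n/2$, the matrix $\Sigma$ satisfies the hypothesis of Lemma 2.

The scores can be listed as $x_1>x_2>\cdots$. As the intensity is a product, the attached vectors are independent $N(0,\Sigma)$ and are independent of the scores. The numbers $T_j=e^{-\beta x_j}$ are the arrival times of a homogeneous Poisson process, so the ratios $T_j/T_{j+1}$ are independent $\mathrm{Beta}(j,1)$ variables. Hence the differences $x_j-x_{j+1}$ are independent exponential variables with rates $\beta j$.

Consider only the blocks $b>q/2$. Their indices satisfy $j\ge n/5$, so $\beta j\ge n^{3/2}/60$. A block has spread less than $\eta$ if each of its $r$ internal differences is less than $\eta/r$. These events are independent across blocks, and each has probability at least

$$\pi_0=c_2\min\{1,n^{3/2}\eta\}^r .$$

Let $\mathcal N$ be the number of good blocks with $b>q/2$, and set $\mathcal N=0$ outside $\Omega$. By Lemma 2 and Fatou's lemma, there is a deterministic $\theta$ for which $\mathbb E\mathcal N\ge c_0q/8$. Since $\mathcal N\le q$, it follows that $\mathcal N\ge c_0q/16$ with probability at least $c_0/16$.

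Goodness depends only on the vectors. So a good block of spread less than $\eta$ exists with probability at least

$$\frac{c_0}{16}\big(1-e^{-c_0q\pi_0/16}\big)\ge2c_1\min\{1,\ n(n^{3/2}\eta)^r\}.$$

Now keep only the finitely many points with $c_a\ge-T$. On $\Omega$, these include the top $\ell$ points once $T$ is large. A suitable deterministic $T$ therefore loses at most half of the probability above. By Fubini's theorem, some realization $\mathcal P$ of the truncated process has the required property. $\square$

### B.3 The convex function

Apply Lemma 3 with $\eta=\kappa\delta/(17\sqrt p)$. We define finitely many *pieces*, each consisting of an affine function $L$ and a $1$-strongly convex quadratic $\Psi$ on $\mathbf S^n$.

• For every ordered tuple $(a_1,\dots,a_\ell)$ of distinct points of $\mathcal P$, there is a *plain piece*

$$L(Z)=\sum_ih_ix_{a_i}(Z),\qquad\Psi(Z)=\tfrac12\|Z\|^2 .$$

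• For every such tuple and each of its good blocks $b$, choose $\zeta$ and $\mathcal V$ as in Definition 1. There is then a *special piece* with

$$L(Z)=\sum_{i\notin J_b}h_ix_{a_i}(Z)+\theta^b\sum_{i\in J_b}(1+\zeta_i)x_{a_i}(Z)+\theta^b\eta ,$$

whose gradient is the matrix $A$ of (8).

To define its quadratic, note that by (9) the map $\mathcal D$ is a bijection from $N(\mathcal V)$ onto the $r$-dimensional space of zero-sum vectors. Let $P$ be the oblique projection onto $N(\mathcal V)$ along $\ker\mathcal D$. Choose $Z_0$ at which the $p$ scores of the block are equal, which is possible because $\mathcal D$ is onto. Set

$$\Psi(Z)=\|P(Z-Z_0)\|^2+\|(\mathrm{Id}-P)(Z-Z_0)\|^2 .$$

This function is $1$-strongly convex, since $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$.

For $S\in N(\mathcal V)$ we have $PS=S$, and so $\langle\nabla\Psi(Z),S\rangle=2\langle P(Z-Z_0),S\rangle$. The traceless part of the compression of $\nabla\Psi(Z)$ to $\mathcal V$ is therefore $2P(Z-Z_0)$. If the block has spread $\Delta$ at $Z$, then (9) and $\mathcal DP=\mathcal D$ give

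$$\|2P(Z-Z_0)\|\le\frac2\kappa\|\mathcal D(Z-Z_0)\|\le\frac{2\sqrt p\,\Delta}\kappa . \tag{12}$$

**Which pieces are largest** Compare a special piece $L$ with the plain piece $L'$ of the same tuple, with block $b$ reordered by decreasing score at $C$. Let $\Delta$ be the spread of that block at $C$. Its contribution to $L'(C)$ is $\theta^b(\sum_{i\in J_b}x_{a_i}+\Delta/2)$. Also $|\sum_i\zeta_ix_{a_i}|\le\Delta/4$, because $\sum\zeta_i=0$ and $\|\zeta\|_1\le1/2$. Thus

$$\eta-\tfrac34\Delta\ \le\ \theta^{-b}\big(L(C)-L'(C)\big)\ \le\ \eta-\tfrac14\Delta . \tag{13}$$

Suppose that $C$ lies in the event of Lemma 3. The weights are positive and nonincreasing, so a largest plain piece at $C$ is given by the top $\ell$ points in decreasing order. By the left inequality in (13), some special piece is strictly larger. Every piece maximizing $L(C)$ is therefore special, and by the right inequality its block has spread $\Delta\le4\eta$.

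**Conclusion** For positive integers $\Lambda$, let

$$\phi_\Lambda=\max_{\text{pieces}}\ (\Lambda L+\Psi),\qquad G=\phi_\Lambda^* .$$

The function $\phi_\Lambda$ is finite and $1$-strongly convex, so its conjugate $G$ has a $1$-Lipschitz gradient. With $F=0$ and $t=1$, the fixed points are the minimizers of $G-\langle C,\cdot\rangle$, which form the set $\partial\phi_\Lambda(C)$. For almost every $C$ this set is a single point $Y^*$ for every $\Lambda$.

Fix such a $C$ in the event of Lemma 3. For large $\Lambda$, every piece attaining $\phi_\Lambda(C)$ also maximizes $L(C)$. Hence

$$Y^*=\Lambda A+\nabla\Psi(C)$$

for one of finitely many special pieces with $\Delta\le4\eta$.

Let $\lambda$ be the eigenvalue of $A$ on $\mathcal V$. By first-order perturbation theory, $Y^*$ has $m$ eigenvalues of the form $\Lambda\lambda+\xi_j+o(1)$ as $\Lambda\to\infty$, where the $\xi_j$ are the eigenvalues of the compression of $\nabla\Psi(C)$ to $\mathcal V$. By (12), the $\xi_j$ lie in an interval of length $16\sqrt p\,\eta/\kappa<\delta$.

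So $\operatorname{gap}_m(Y^*)\le\delta$ for all large $\Lambda$. By Fatou's lemma, some deterministic $\Lambda$ gives

$$\mathbb P[\operatorname{gap}_m(Y^*)\le\delta]\ge\tfrac12c_1\min\{1,\ n(n^{3/2}\eta)^r\}.$$

Since $\eta/\delta$ depends only on $m$, this proves Theorem 3. $\square$

## C Proof of Corollary 6

The next lemma is a version of Wilkinson's estimate [Wil62]. We include the proof to fix the constants.

**Lemma 4.** *If $\operatorname{gap}_2(A)\ge g_0>0$ and $\omega=\operatorname{off}(A)\le g_0/4$, then one sweep reduces the off-diagonal norm to at most $3n\omega^2/g_0$.*

*Proof.* The off-diagonal norm never increases. By Weyl's inequality, the diagonal entries thus remain at least $g_0/2$ apart. A rotation with pivot $a$ therefore has angle $\vartheta$ with $|\sin\vartheta|\le2|a|/g_0$. It lowers $\operatorname{off}^2$ by $2a^2$, so $\sum\sin^2\vartheta\le2\omega^2/g_0^2$ over the sweep.

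After entry $(i,j)$ is annihilated, it is changed only by rotations involving $i$ or $j$. There are at most $2n$ of these, and each increases its modulus by at most $|\sin\vartheta|\,\omega/\sqrt2$. By Cauchy–Schwarz, its final square is at most $n\omega^2\sum\sin^2\vartheta$, where the sum is over those rotations. Each rotation is counted for at most $4n$ ordered pairs $(i,j)$. The final value of $\operatorname{off}^2$ is thus at most $8n^2\omega^4/g_0^2$. $\square$

• *Part (i).* By Theorem 2, with probability at least $1-\gamma$ every fixed point has $\operatorname{gap}_2>g$. Then $\operatorname{gap}_2(Y_k)\ge g/2$ by Weyl's inequality. Apply Lemma 4 repeatedly with $g_0=g/2$.

• *Part (ii).* The right-hand sides of (2) and (3) are $1$-Lipschitz functions of $X_k$. The computed iterates therefore satisfy (7) up to an error of norm at most $\epsilon_k$. For a fixed point $Y^*$, firm nonexpansiveness gives

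$$\|Y-\alpha(R(Y)-W)-Y^*\|^2\le\|Y-Y^*\|^2-\alpha(2-\alpha)\|R(Y)-W\|^2 . \tag{14}$$

In particular $\|Y_{k+1}-Y^*\|\le\|Y_k-Y^*\|+\epsilon_k$. For the relative tolerance this implies that $(Y_k)$ is bounded, so $\sum\epsilon_k<\infty$ in both cases.

Iteration (7) is a relaxation, with parameter $\alpha\in(0,2)$, of the firmly nonexpansive map $\mathrm{Id}-R+W$. Such an iteration with summable errors converges to a fixed point whenever one exists [EB92, Theorem 3]. By Theorem 2, the limit $Y^*$ almost surely has simple spectrum. It is then nonzero, so the relative tolerance satisfies $\epsilon_k\asymp k^{-2}$.

Mignot's theorem [Mig76] states that a maximal monotone operator on a Euclidean space is single-valued and differentiable at almost every point of its domain. Apply it to $R^{-1}$, conditionally on $R$. Almost surely the fixed point is unique, and

$$\|Y-Y^*\|=O(\|R(Y)-W\|)\quad\text{as }Y\to Y^*.$$

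Together with (14), this gives $\varrho<1$ such that $\|Y_{k+1}-Y^*\|\le\varrho\|Y_k-Y^*\|+\epsilon_k$ for large $k$. Since the tolerances decay polynomially, $\|Y_k-Y^*\|=O(\epsilon_k)$, and then $\omega_k=O(\epsilon_k)$ by (5). By Lemma 4, one sweep leaves an off-diagonal norm $O(\epsilon_k^2)$, which is at most $\epsilon_k$ for all large $k$. $\square$
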